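# Certifying the Domain of Model Predictive Control via Quadratic Constraints: A Sharp John Theorem for Invariant Ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks that imitate model predictive control (MPC) are commonly verified with quadratic constraints, and the outcome is an invariant ellipsoid. We determine how much of the domain of MPC such a certificate can cover. Consider any linear system with $n$ states and symmetric polytopic state and input constraints. We show that it has an admissible invariant ellipsoid whose dilation by $\min\{2n,\sqrt{nH_T}\}$ contains the feasible set of MPC with horizon $T$, where $H_T=1+\frac12+\dots+\frac1T$. The factor does not depend on the system matrices or on the numbers of inputs and constraints. It is achieved by a linear feedback, which for finite $T$ is found by one semidefinite program. We then show that nonlinear controllers do no better in the worst case. The value $\sqrt{nH_T}$ is attained exactly for every finite $T$ and infinitely many $n$. The value $2n$ cannot be lowered below $2n-1$, and the minimum is sharp up to an absolute constant for all $n$ and $T$. Finally, for long horizons, an incremental constraint alone forces a loss of the same order, whatever the network, the norm and the shape of the region.

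## 1. Introduction

A main attraction of MPC is that it respects state and input constraints on a large set of initial states. Its online optimization can be expensive, so it is often replaced by a neural network, and its guarantees must then be recovered by verification. Hashemi, Ruths and Fazlyab (2020) do this with a Linear Matrix Inequality (LMI) that certifies an incremental quadratic constraint for the network on a region. From it they extract an invariant ellipsoid, which they make as large as they can.

When the ellipsoid is small, the cause may be the training, the relaxation of the activation functions, or the form of the certificate. Better networks and better multipliers address the first two causes. The third limits the whole approach. It is not even evident that this loss is bounded in a fixed dimension, because a small change of shape can destroy invariance and the time scales of the plant can be arbitrarily far apart.

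In this paper we determine the limit. It is governed by

$$
\kappa(n,T)=\min\left\{2n,\ \sqrt{nH_T}\right\},\qquad H_T=\sum_{t=1}^T\frac1t . \tag{1}
$$

First, we prove that every system has an admissible invariant ellipsoid that contains the MPC domain scaled by $1/\kappa(n,T)$ (Theorem 5). The case $T=1$ contains John's theorem for symmetric convex bodies, and the case $T=\infty$ concerns the maximal controlled invariant set. Second, we prove that the factor is sharp among all controllers (Theorems 8 and 10, Corollary 11). Third, we show that for long horizons the loss persists if one gives up ellipsoids but still asks the closed loop to be nonexpansive (Theorem 12). In particular, the largest factor by which MPC can enlarge the domain of the best static linear feedback is of order $n$.

### 1.1 Related Work

Quadratic constraints yield Lipschitz bounds for neural networks (Fazlyab et al., 2019) and ellipsoidal regions of attraction for neural feedback loops (Hashemi et al., 2020; Yin et al., 2022). For approximate MPC, Drummond et al. (2022) bound the difference between the network and the MPC law. Fabiani and Goulart (2021) and Li and You (2026) relate the accuracy and size of the network to closed-loop guarantees. These works analyze or construct particular networks. Our question concerns the best certificate over all controllers.

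**Invariant ellipsoids.** LMIs for admissible invariant ellipsoids are classical (Boyd et al., 1994; Blanchini, 1999). They underlie LMI-based MPC (Kothare et al., 1996) and composite quadratic Lyapunov functions (Hu and Lin, 2003). For a single saturated input, invariant ellipsoids have an exact characterization in terms of linear feedback (Hu and Lin, 2002; Hu, Lin and Chen, 2002). Polytopic iterations approximate the maximal controlled invariant set to any accuracy, with iteration counts that depend on the system (Schulze Darup and Cannon, 2017). To our knowledge, no bound in terms of the dimension alone was known for the ratio between this set and the best invariant ellipsoid.

**Ellipsoidal approximation and gain inequalities.** John (1948) approximates a symmetric convex body by an ellipsoid within $\sqrt n$, but that ellipsoid need not be invariant. When it is used for dynamics, the factor $\sqrt n$ is lost in the growth rate (Blondel et al., 2005). Here nothing is lost in the rate. Our estimates for a contractive filter are the classical Hankel operator estimates behind the comparison of peak and RMS gains by Boyd and Doyle (1987), and Section 5.2 adapts their all-pass example. For systems without inputs, related tools are the similarity theorem of Paulsen (1984) and the dimension-dependent functional calculus of Vitse (2005). The new step in our upper bound is to show that the dual of the ellipsoid LMI produces such a filter, of order $n$, which recovers the initial state from the future values of the constraints.

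**Notation.** We write $\mathbb S^n_+$ for the positive semidefinite matrices, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf 1$ for the all-ones vector, and $\|x\|_P=(x^\top Px)^{1/2}$. For $X\in\mathbb S^n_+$, the ellipsoid $\mathcal E(X)=\{X^{1/2}v\mid\|v\|_2\le1\}$ has support function $p\mapsto(p^\top Xp)^{1/2}$. Thus $x\in\mathcal E(X)$ if and only if $xx^\top\preceq X$. We set $H_\infty=\infty$.

## 2. Problem Statement

Consider the constrained system

$$
x_{t+1}=Ax_t+Bu_t,\qquad z_t=(x_t,u_t)\in\mathcal Z=\{z\in\mathbb R^{n+m}\mid\|Cz\|_\infty\le1\}. \tag{2}
$$

The matrix $C$ has rows $c_1^\top,\dots,c_q^\top$ and full column rank, so $\mathcal Z$ is an arbitrary bounded symmetric polytope with nonempty interior. A trajectory is *admissible* if it stays in $\mathcal Z$.

For finite $T\ge1$, let $\mathcal F_T$ be the set of initial states of admissible trajectories with $z_t=0$ for $t\ge T$. This is the feasible set of MPC with terminal constraint $x_T=0$, the formulation used by Hashemi et al. (2020). Let $\mathcal F_\infty$ be the set of initial states of all admissible trajectories. This is the maximal controlled invariant set, and it contains the domain of every controller that enforces the constraints forever. We assume that $\mathcal F_T$ has nonempty interior.

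For a controller $\pi$, a matrix $P\succ0$ and a rate $\rho\in(0,1]$, the LMI of Hashemi et al. (2020) is a sufficient condition for

$$
\begin{bmatrix}x-y\\ \pi(x)-\pi(y)\end{bmatrix}^\top
\begin{bmatrix}A^\top PA-\rho P&A^\top PB\\ B^\top PA&B^\top PB\end{bmatrix}
\begin{bmatrix}x-y\\ \pi(x)-\pi(y)\end{bmatrix}\le0\qquad\forall x,y\in\mathcal D. \tag{3}
$$

We call $\pi$ *admissible* on a set if $(x,\pi(x))\in\mathcal Z$ there. We require this on the certified set, since otherwise any stabilizing linear gain would be certified on all of $\mathbb R^n$. We measure the reach of such certificates in two ways.

### 2.1 Invariant Ellipsoids

If (3) holds and $\pi(0)=0$, then every sublevel set of $x^\top Px$ inside $\mathcal D$ is invariant. Call $\mathcal E(X)$, with $X\succ0$, *safe* if some map $\pi$ is admissible on it and makes it invariant. Define

$$
\gamma_{\rm ell}=\inf\{\gamma>0\mid\mathcal F_T\subseteq\gamma\,\mathcal E\text{ for some safe ellipsoid }\mathcal E\}.
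$$

No regularity is asked of $\pi$. A lower bound on $\gamma_{\rm ell}$ therefore applies to every network and every method of verifying an invariant ellipsoid.

### 2.2 Regions of Contraction

Condition (3) also says that the closed loop is nonexpansive on $\mathcal D$, which could be used without passing to an ellipsoid. Let $\gamma_{\rm inc}$ be the infimum of all $\gamma>0$ for which there are a norm $\|\cdot\|$ and a map $\pi$, admissible on $\mathcal F_T/\gamma$, such that

$$
\|A(x-y)+B(\pi(x)-\pi(y))\|\le\|x-y\|\qquad\forall x,y\in\mathcal F_T/\gamma. \tag{4}
$$

The norm need not be quadratic and the region need not be invariant.

## 3. Canonical Representation of Ellipsoidal Certificates

We use one LMI to certify that an ellipsoid is safe and another to certify that a dilation of it contains $\mathcal F_T$. Put $J=[I_n\ \ 0]$ and $N=[A\ \ B]$, so that $x_t=Jz_t$ and $x_{t+1}=Nz_t$. All proofs are in the appendices.

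### 3.1 Inner Certificates

Define

$$
\mathcal S=\{\Sigma\in\mathbb S^{n+m}_+\mid N\Sigma N^\top\preceq J\Sigma J^\top,\ \ c_i^\top\Sigma c_i\le1\ \text{ for }i=1,\dots,q\}. \tag{5}
$$

This set is convex, and it is compact because $C$ has full column rank. The following lemma is standard (Boyd et al., 1994).

**Lemma 1.** *Let $\Sigma\in\mathcal S$ with $X=J\Sigma J^\top\succ0$. Put $P=X^{-1}$ and $K=[0\ \ I_m]\Sigma J^\top P$. Then $\pi(x)=Kx$ is admissible on $\mathcal E(X)$. If $N\Sigma N^\top\preceq\lambda^2X$ with $\lambda\ge0$, then $\|(A+BK)x\|_P\le\lambda\|x\|_P$ for all $x$. In particular, $\mathcal E(X)$ is safe.*

### 3.2 Outer Certificates

**Definition 2 (Reconstruction).** Matrices $G_t\in\mathbb R^{n\times q}$, $0\le t<T$, form a *reconstruction* if there are $\Lambda_t\in\mathbb R^{n\times n}$ with

$$
\Lambda_0=I_n,\qquad\Lambda_tJ=G_tC+\Lambda_{t+1}N\quad(0\le t<T). \tag{6}
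$$

If $T=\infty$, we also require $\Lambda_t\to0$.

Multiply (6) by $z_t$ and sum over $t$. For every trajectory in the definition of $\mathcal F_T$, this gives

$$
x_0=\sum_{t<T}G_tCz_t. \tag{7}
$$

**Lemma 3.** *Let $T<\infty$, let $G=[G_0\ \cdots\ G_{T-1}]$ be a reconstruction, and suppose that*

$$
\begin{bmatrix}X&G\\ G^\top&\operatorname{diag}(\nu)\end{bmatrix}\succeq0 \tag{8}
$$

*for some $\nu\in\mathbb R^{qT}$. Then $\mathcal F_T\subseteq(\mathbf 1^\top\nu)^{1/2}\,\mathcal E(X)$.*

The next lemma links the two certificates. If all inner certificates are small in a weighted trace, then there is a reconstruction that is small with respect to the same weight.

**Lemma 4.** *Let $Y\succ0$ and $\beta>\max_{\Sigma\in\mathcal S}\operatorname{tr}(YJ\Sigma J^\top)$. Then there are $\mu\in\mathbb R^q_+$ with $\mathbf 1^\top\mu=\beta$ and matrices $\Gamma_t$, $t\ge0$, such that $G_t=\Gamma_t\operatorname{diag}(\mu)^{1/2}$ is an infinite reconstruction and*

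$$
\sum_{t\ge0}(t+1)\|Y^{1/2}\Gamma_t\|_F^2\le n,\qquad\sum_{t\ge0}\|Y^{1/2}\Gamma_t\|_F\le2n. \tag{9}
$$

## 4. Certifying the MPC Domain via Semidefinite Programming

Combining Lemma 4 with a separation argument gives the main result.

**Theorem 5.** *For every system (2) and every $1\le T\le\infty$, there is $\Sigma\in\mathcal S$ such that $X=J\Sigma J^\top$ is positive definite and*

$$
\mathcal F_T\subseteq\kappa(n,T)\,\mathcal E(X).
$$

*The linear feedback of Lemma 1 is admissible on $\mathcal E(X)$, leaves it invariant, and satisfies (3) with $P=X^{-1}$ and $\rho=1$. Hence $\gamma_{\rm ell}\le\kappa(n,T)$ and $\gamma_{\rm inc}\le\kappa(n,T)$.*

*If $T<\infty$, such a $\Sigma$ is found by the following semidefinite program, whose minimum is at most $\kappa(n,T)^2$:*

$$
\begin{aligned}
&\text{minimize}&&\mathbf 1^\top\nu\\
&\text{subject to}&&\Sigma\in\mathcal S,\quad(6),\quad(8)\text{ with }X=J\Sigma J^\top.
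\end{aligned} \tag{10}
$$

The decision variables in (10) are $\Sigma,\nu,G_t,\Lambda_t$, and their number is linear in $T$. No description of $\mathcal F_T$ by vertices or facets is needed.

For $A=0$, $B=0$ and $T=1$, the theorem gives John's factor $\sqrt n$. Requiring invariance and a linear controller thus multiplies John's bound by at most $\sqrt{H_T}$, which is below $2.3$ for $T\le100$. For $T=\infty$ the theorem gives

$$
\mathcal E(X)\subseteq\mathcal F_\infty\subseteq2n\,\mathcal E(X).
$$

Since $\kappa$ does not depend on $q$, the existence statement extends to every compact symmetric convex $\mathcal Z$. It suffices to add supporting half-spaces one pair at a time and take a limit point of the matrices $\Sigma$.

### 4.1 Computation of Certified Controllers

The guarantee is within reach of the original LMI for neural networks, with geometric convergence.

**Corollary 6.** *Let $(A,B)$ be stabilizable, which is automatic for $T<\infty$, and let $\epsilon>0$. There are a ReLU network $\pi$ with $m$ neurons and $\pi(0)=0$, a matrix $P\succ0$, a rate $\rho<1$ and a box $\mathcal D\supseteq\mathcal E(P^{-1})$ such that:*

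1. *the LMI of Hashemi et al. (2020) for (3) is feasible;*
2. *$\pi$ is admissible on $\mathcal E(P^{-1})$;*
3. *$\mathcal F_T\subseteq(1+\epsilon)\kappa(n,T)\,\mathcal E(P^{-1})$.*

*If $2\le T<\infty$, any rate $\rho>(1-1/T)^2$ can be achieved with Euler's number $e$ in place of $1+\epsilon$.*

The usual design criterion is volume. It leads to a program whose size does not depend on $T$, and its solution has a guarantee for all horizons at once.

**Corollary 7.** *Let $X_\star$ maximize $\det X$ over $X=J\Sigma J^\top$ with $\Sigma\in\mathcal S$. Then*

$$
\operatorname{vol}\mathcal F_T\le\kappa(n,T)^n\operatorname{vol}\mathcal E(X_\star),\qquad\mathcal F_T\subseteq\sqrt n\,\kappa(n,T)\,\mathcal E(X_\star).
$$

## 5. Worst-Case Examples

For finite $T$ and a strictly convex quadratic cost, the MPC law is continuous and piecewise affine (Bemporad et al., 2002), so a ReLU network represents it exactly (Karg and Lucia, 2020). Some network therefore stabilizes all of $\mathcal F_T$, and the losses below are due to the certificate alone.

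### 5.1 Delay Lines and the Harmonic Number

A delay line of length $s$ has cells $y_1,\dots,y_s$, its own input $u$, and dynamics $y_1^+=u$, $y_{j+1}^+=y_j$. Take $m_s$ lines of length $s$ for $s=1,\dots,T$, so that $n=\sum_ssm_s$. Restrict every cell and input to $[-1,1]$, and require the vector of last cells to have $\ell_1$ norm at most one.

**Theorem 8.** *This system has $\gamma_{\rm ell}\ge\sum_s\sqrt{m_s}$. If $m_s=R/s^2$, where $R$ is a positive multiple of $(T!)^2$, then*

$$
\gamma_{\rm ell}=\sqrt{nH_T}.
$$

### 5.2 One Input and Separated Time Scales

For $0<\delta<1/7$, set $r_1=\delta$ and $r_j=1-\delta^{2j-3}$ for $2\le j\le n$. Consider

$$
x_j^+=\frac{x_j-u}{r_j},\qquad|u|\le1,\qquad|x_j|\le\frac1{1-r_j}\quad(j=1,\dots,n). \tag{11}
$$

We first reduce to linear feedback. The lemma is a form of the single-input characterization of Hu, Lin and Chen (2002), and we include a short proof.

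**Lemma 9.** *Let $m=1$, $B\ne0$ and $X\succ0$. Suppose that for each $x\in\mathcal E(X)$ there is $u\in[-1,1]$ with $Ax+Bu\in\mathcal E(X)$. Then $u$ can be chosen as a linear function of $x$.*

**Theorem 10.** *For the system (11) and $\delta^{-5n}\le T\le\infty$, there is $p\in\mathbb R^n$ such that $|p^\top x|\le1$ on every safe ellipsoid, while*

$$
\max_{x\in\mathcal F_T}p^\top x\ge(2n-1)(1-7\delta).
$$

*In particular, for $T=\infty$ the supremum of $\gamma_{\rm ell}$ over systems with $n$ states lies in $[2n-1,2n]$.*

The same $p$ works for all safe ellipsoids. The bound therefore also applies to their union, which contains the domain of the scheme of Kothare et al. (1996), and to their convex hull, as used by Hu and Lin (2003). Products of copies of (11) cover the remaining range of parameters.

**Corollary 11.** *For all $n\ge1$ and $1\le T\le\infty$, some system with $n$ states has $\gamma_{\rm ell}\ge\kappa(n,T)/16$.*

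### 5.3 The Cost of an Incremental Constraint

The last example consists of slowly diverging oscillators with distinct frequencies, driven by one input. MPC can remove them one time scale after another and reuse its input budget each time. A nonexpansive closed loop must damp all of them at every state.

**Theorem 12.** *For all $n\ge2$ and $n^{16}\le T\le\infty$, some system with $n$ states and one input has*

$$
\gamma_{\rm inc}\ge\kappa(n,T)/900.
$$

**Comparison with linear feedback.** Suppose that $u=Kx$ generates admissible trajectories from all of $\mathcal F_T/\gamma$. Then $A+BK$ is power bounded, so it is nonexpansive in the norm $\sup_{t\ge0}\|(A+BK)^tx\|_2$. Hence $\gamma\ge\gamma_{\rm inc}$. By Theorems 5 and 12, the worst-case ratio between $\mathcal F_T$ and the full admissible domain of the best static linear feedback is $\Theta(\min\{n,\sqrt{n\log T}\})$ for $T\ge n^{16}$.

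## 6. Conclusion

We showed that a quadratic certificate can always cover the MPC domain scaled by $1/\min\{2n,\sqrt{nH_T}\}$, and that a linear controller suffices. In the worst case no controller, and no tighter relaxation of a network, improves this by more than an absolute constant. Larger uniform guarantees require invariant sets that are not ellipsoids and, for long horizons, closed loops that are not nonexpansive in any norm. The results concern the best controller for a known linear plant with symmetric constraints, and they give no guarantee for a particular trained network. We have not determined the exact infinite-horizon constant within $[2n-1,2n]$, or the worst-case order of $\gamma_{\rm inc}$ for short horizons.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

By a Schur complement, $\begin{bmatrix}I\\K\end{bmatrix}X\begin{bmatrix}I\\K\end{bmatrix}^\top\preceq\Sigma$. For $x\in\mathcal E(X)$ and $z=(x,Kx)$ this gives $zz^\top\preceq\Sigma$, so $(c_i^\top z)^2\le1$. It also gives

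$$
(A+BK)X(A+BK)^\top\preceq N\Sigma N^\top\preceq\lambda^2X.
$$

Thus $X^{-1/2}(A+BK)X^{1/2}$ has spectral norm at most $\lambda$. By (5) we may always take $\lambda=1$. ∎

### A.2 Proof of Lemma 3

Stack the vectors $Cz_t$ into $w$, so that $\|w\|_\infty\le1$. By (7) and (8), for every $p$,

$$
p^\top x_0=p^\top Gw\le(p^\top Xp)^{1/2}\big(w^\top\operatorname{diag}(\nu)w\big)^{1/2}\le(p^\top Xp)^{1/2}(\mathbf 1^\top\nu)^{1/2}.\qquad∎
$$

### A.3 Proof of Lemma 4

*Duality.* Consider minimizing $\mathbf 1^\top\mu$ over $\mu\ge0$ and $R\succeq0$ subject to

$$
J^\top(Y+R)J\preceq C^\top\operatorname{diag}(\mu)C+N^\top RN. \tag{12}
$$

This program is strictly feasible: take $R=I$ and all $\mu_i$ large. With a multiplier $\Sigma\succeq0$ for (12), its Lagrangian is

$$
\operatorname{tr}(YJ\Sigma J^\top)+\sum_i\mu_i(1-c_i^\top\Sigma c_i)+\operatorname{tr}\big(R(J\Sigma J^\top-N\Sigma N^\top)\big).
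$$

By strong duality its value is $\max_{\Sigma\in\mathcal S}\operatorname{tr}(YJ\Sigma J^\top)<\beta$. After increasing $\mu$ if necessary, we obtain a solution of (12) with $\mathbf 1^\top\mu=\beta$.

*A backward filter.* Put $S=Y+R\succ0$ and $D=\operatorname{diag}(\mu)$. By (12), the linear map

$$
(D^{1/2}Cz,\ R^{1/2}Nz)\mapsto S^{1/2}Jz
$$

is well defined and has norm at most one on its domain. Extend it by zero on the orthogonal complement. This gives a matrix $[\hat B\ \ M]$ of spectral norm at most one such that

$$
S^{1/2}J=\hat BD^{1/2}C+MR^{1/2}N. \tag{13}
$$

Define $\hat A=MR^{1/2}S^{-1/2}$ and $\hat C=Y^{1/2}S^{-1/2}$. Since $R\preceq S$,

$$
\begin{aligned}
\hat A\hat A^\top+\hat B\hat B^\top&\preceq MM^\top+\hat B\hat B^\top\preceq I,\\
\hat A^\top\hat A+\hat C^\top\hat C&\preceq S^{-1/2}(R+Y)S^{-1/2}=I.
\end{aligned} \tag{14}
$$

As $\hat C$ is invertible, $\hat A$ has spectral norm less than one. Set

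$$
\Gamma_t=S^{-1/2}\hat A^t\hat B,\qquad\Lambda_t=S^{-1/2}\hat A^tS^{1/2}.
$$

Then $\Lambda_0=I$ and $\Lambda_t\to0$. Multiplying (13) on the left by $S^{-1/2}\hat A^t$ gives (6) with $G_t=\Gamma_tD^{1/2}$.

*The two estimates.* Telescoping (14) yields

$$
W_c=\sum_{j\ge0}\hat A^j\hat B\hat B^\top(\hat A^j)^\top\preceq I_n,\qquad
W_o=\sum_{i\ge0}(\hat A^i)^\top\hat C^\top\hat C\hat A^i\preceq I_n.
$$

We have $Y^{1/2}\Gamma_t=\hat C\hat A^t\hat B$. There are $t+1$ ways to write $t=i+j$ with $i,j\ge0$, so

$$
\sum_{t\ge0}(t+1)\|\hat C\hat A^t\hat B\|_F^2=\sum_{i,j\ge0}\|\hat C\hat A^i\hat A^j\hat B\|_F^2=\operatorname{tr}(W_oW_c)\le n.
$$

Splitting into $t=2i$ and $t=2i+1$ and using Cauchy–Schwarz gives

$$
\sum_{t\ge0}\|\hat C\hat A^t\hat B\|_F\le\sum_{i\ge0}\|\hat C\hat A^i\|_F\big(\|\hat A^i\hat B\|_F+\|\hat A^{i+1}\hat B\|_F\big)\le2\sqrt{\operatorname{tr}W_o\,\operatorname{tr}W_c}\le2n.\qquad∎
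$$

### A.4 Proof of Theorem 5

Write $\kappa=\kappa(n,T)$ and $\mathcal I=\{J\Sigma J^\top\mid\Sigma\in\mathcal S\}$. The set $\mathcal I$ is compact and convex and contains $0$. Define $\mathcal O\subseteq\mathbb S^n_+$ as follows.

- If $T<\infty$, it consists of all $X$ that satisfy (8) for some reconstruction $G$ and some $\nu$ with $\mathbf 1^\top\nu\le\kappa^2$.
- If $T=\infty$, it consists of all $X$ with $xx^\top\preceq\kappa^2X$ for every $x\in\mathcal F_\infty$.

In both cases $\mathcal O$ is convex and $\mathcal O+\mathbb S^n_+\subseteq\mathcal O$. It is also closed. For finite $T$ this holds because the reconstructions form an affine subspace, $\nu$ is bounded, and (8) bounds $G$ in terms of $X$ and $\nu$. By Lemmas 1 and 3, it suffices to show that $\mathcal I\cap\mathcal O\ne\emptyset$. Any $X\in\mathcal O$ is positive definite, since $\mathcal F_T$ has nonempty interior.

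Suppose the intersection is empty. Strict separation gives a symmetric $Y$ and a number $\beta$ with

$$
\max_{X\in\mathcal I}\operatorname{tr}(YX)<\beta<\inf_{X\in\mathcal O}\operatorname{tr}(YX). \tag{15}
$$

If $\mathcal O$ is empty, we take $Y=I$. Otherwise $\mathcal O+\mathbb S^n_+\subseteq\mathcal O$ forces $Y\succeq0$. Adding a small positive multiple of $I$ to $Y$ preserves (15), so we may assume $Y\succ0$. Also $\beta>0$, because $0\in\mathcal I$.

Apply Lemma 4 and put $a_t=\|Y^{1/2}\Gamma_t\|_F$. By the first bound in (9),

$$
\sum_{t<T}a_t\le\Big(\sum_{t<T}\frac1{t+1}\Big)^{1/2}\Big(\sum_{t<T}(t+1)a_t^2\Big)^{1/2}\le\sqrt{nH_T}.
$$

Together with the second bound, this gives $\sum_{t<T}a_t\le\kappa$. Note that $a_t=0$ only if $\Gamma_t=0$. Define

$$
X=\frac\beta\kappa\sum_{t<T,\ a_t>0}\frac{\Gamma_t\Gamma_t^\top}{a_t},\qquad\nu_t=\frac\kappa\beta\,a_t\,\mu .
$$

Then $\operatorname{tr}(YX)=(\beta/\kappa)\sum_{t<T}a_t\le\beta$, which also shows that the series converges. Moreover $\sum_{t<T}\mathbf 1^\top\nu_t\le\kappa^2$. For all $p\in\mathbb R^n$ and $w_t\in\mathbb R^q$, Cauchy–Schwarz gives

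$$
\sum_{t<T}|p^\top G_tw_t|\le\sum_{t<T}\|\Gamma_t^\top p\|_2\,\|\operatorname{diag}(\mu)^{1/2}w_t\|_2\le(p^\top Xp)^{1/2}\Big(\sum_{t<T}w_t^\top\operatorname{diag}(\nu_t)w_t\Big)^{1/2}.
$$

For finite $T$ this implies (8) with $\nu=(\nu_0,\dots,\nu_{T-1})$. For $T=\infty$, taking $w_t=Cz_t$ and using (7) gives $\mathcal F_\infty\subseteq\kappa\,\mathcal E(X)$. In both cases $X\in\mathcal O$ and $\operatorname{tr}(YX)\le\beta$, contradicting (15). ∎

### A.5 Proof of Corollary 6

Choose a stabilizing $K_0$ and $X_0\succ0$ with $(A+BK_0)X_0(A+BK_0)^\top\prec X_0$. A small multiple $\Sigma_0$ of $\begin{bmatrix}I\\K_0\end{bmatrix}X_0\begin{bmatrix}I\\K_0\end{bmatrix}^\top$ lies in $\mathcal S$ and satisfies $N\Sigma_0N^\top\prec J\Sigma_0J^\top$.

Replace the matrix $\Sigma$ of Theorem 5 by $\theta\Sigma+(1-\theta)\Sigma_0$, where $\theta=(1+\epsilon)^{-2}$. Then $\mathcal F_T\subseteq(1+\epsilon)\kappa\,\mathcal E(X)$, and Lemma 1 applies with some $\lambda<1$. Fix $\rho\in(\lambda^2,1)$ and a box $\mathcal D\supseteq\mathcal E(X)$.

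Let $\pi(x)=\max(Kx+b,0)-b$, with $b$ so large that $Kx+b>0$ on $\mathcal D$. Interval bounds are exact for the first layer, so they identify all neurons as active. With a common multiplier $\tau\ge0$ for these neurons, the LMI of Hashemi et al. (2020) states that

$$
\|A\xi+B\eta\|_P^2-\rho\|\xi\|_P^2-2\tau\|\eta-K\xi\|_2^2\le0\qquad\forall\xi,\eta.
$$

Since $\|A\xi+B\eta\|_P\le\lambda\|\xi\|_P+\|B(\eta-K\xi)\|_P$ and $\lambda^2<\rho$, this holds for large $\tau$.

For the last statement, let $\lambda=1-1/T$. If $z_t$ is admissible and vanishes for $t\ge T$, then $\lambda^{T-1-t}z_t$ is an admissible trajectory of $(A/\lambda,B/\lambda)$. Theorem 5 for that system gives $N\Sigma N^\top\preceq\lambda^2X$ and $\mathcal F_T\subseteq\lambda^{1-T}\kappa\,\mathcal E(X)$. Since $\lambda^{1-T}\le e$, the same network construction completes the proof. ∎

### A.6 Proof of Corollary 7

Let $X$ be given by Theorem 5. The volume bound follows from $\det X\le\det X_\star$. First-order optimality of $X_\star$ for $\log\det$ on the convex set $\mathcal I$ gives $\operatorname{tr}(X_\star^{-1}X)\le n$. Hence $X\preceq nX_\star$, which gives the inclusion. ∎

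### A.7 Proof of Theorem 8

With zero input the state vanishes after $T$ steps, so $\mathcal F_T$ has nonempty interior. Let $\mathcal E(X)$ be safe with $\mathcal F_T\subseteq\gamma\,\mathcal E(X)$. Let $U$ and $V$ be the principal submatrices of $X$ for the first cells and the last cells.

The $\ell_1$ constraint gives $\varepsilon^\top V\varepsilon\le1$ for all sign vectors $\varepsilon$. Averaging over $\varepsilon$ gives $\operatorname{tr}V\le1$. The maximum of a cell over $\mathcal E(X)$ is the square root of its diagonal entry in $X$. By invariance and $y_{j+1}^+=y_j$, these entries are nondecreasing along each line. Hence $\operatorname{tr}U\le1$.

For each $s$ with $m_s>0$, independently choose a uniformly random line of length $s$ and put a random sign in its first cell. Set all other cells to zero. Under zero input these signs reach the last cells at different times, so the state lies in $\mathcal F_T$. Its vector $a$ of first cells therefore satisfies $a^\top U^{-1}a\le\gamma^2$.

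Let $s(i)$ be the length of line $i$. Taking expectations and using $(U^{-1})_{ii}\ge1/U_{ii}$ and Cauchy–Schwarz,

$$
\gamma^2\ge\sum_i\frac{(U^{-1})_{ii}}{m_{s(i)}}\ge\sum_i\frac1{m_{s(i)}U_{ii}}\ge\frac{\big(\sum_im_{s(i)}^{-1/2}\big)^2}{\operatorname{tr}U}\ge\Big(\sum_s\sqrt{m_s}\Big)^2.
$$

If $m_s=R/s^2$, then $n=RH_T$ and $\sum_s\sqrt{m_s}=\sqrt R\,H_T=\sqrt{nH_T}$. Theorem 5 gives the reverse inequality. ∎

### A.8 Proof of Lemma 9

Choose coordinates in which the ellipsoid is the unit ball and $B=be_1$ with $b>0$. Let $a^\top$ be the first row of $A$, and let $A_2$ consist of the other rows. The hypothesis implies $\|A_2x\|_2\le\|x\|_2$, so

$$
\omega(x)=(\|x\|_2^2-\|A_2x\|_2^2)^{1/2}
$$

is a seminorm. For each unit vector $x$ there is $|u|\le1$ with $|a^\top x+bu|\le\omega(x)$. By homogeneity, $|a^\top x|\le b\|x\|_2+\omega(x)$ for all $x$.

Support functions add under Minkowski sums. Therefore $a=a_1+a_2$, where $\|a_1\|_2\le b$ and $|a_2^\top x|\le\omega(x)$ for all $x$. The gain $K=-a_1^\top/b$ satisfies $|Kx|\le\|x\|_2$ and

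$$
\|(A+BK)x\|_2^2=(a_2^\top x)^2+\|A_2x\|_2^2\le\|x\|_2^2.\qquad∎
$$

### A.9 Proof of Theorem 10

For any input with $|u_t|\le1$, the unique bounded trajectory of (11) is $x_{j,t}=\sum_{s\ge0}r_j^su_{t+s}$, and it is admissible. The $r_j$ are distinct and $T\ge n$, so $\mathcal F_T$ has nonempty interior. Define $p$ and the coefficients $f_t$ by

$$
f(\zeta)=\frac{1-r_1}{1-r_1\zeta}\prod_{j=2}^n\frac{r_j-\zeta}{1-r_j\zeta}=\sum_{j=1}^n\frac{p_j}{1-r_j\zeta}=\sum_{t\ge0}f_t\zeta^t.
$$

The partial fraction expansion exists because the poles are simple and the numerator has degree $n-1$. Each factor has modulus at most one on the closed unit disc, so $|f|\le1$ there and $|f_t|\le1$. Along bounded trajectories $p^\top x_0=\sum_tf_tu_t$. In particular,

$$
\max_{x\in\mathcal F_T}p^\top x=\sum_{t<T}|f_t|.
$$

*Safe ellipsoids.* Let $\mathcal E(P^{-1})$ be safe, and take $K$ from Lemma 9. Then $A+BK$ is nonexpansive in $\|\cdot\|_P$, and $|Kx|\le\|x\|_P$. Von Neumann's inequality (von Neumann, 1951) states that $\|f(M)\|\le\max_{|\zeta|\le1}|f(\zeta)|$ whenever $M$ is a Hilbert space operator of norm at most one and $f$ is analytic near the closed disc. Hence

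$$
|p^\top x|=\Big|\sum_tf_tK(A+BK)^tx\Big|=|Kf(A+BK)x|\le\|x\|_P.
$$

*The MPC domain.* Let $s_j=1-\delta^{2j-2}$, so that $0=s_1<r_2<s_2<\dots<r_n<s_n$. The sign of $f(s_j)$ is $(-1)^{j-1}$. For $r,s\in[0,1)$, with $a=1-r$ and $b=1-s$,

$$
\frac{|r-s|}{1-rs}\ge\frac{|a-b|}{a+b}\ge1-2\min\{a/b,\ b/a\}.
$$

For fixed $s=s_j$ and $r=r_2,\dots,r_n$, these minima are odd positive powers of $\delta$, and each power occurs at most twice. The first factor of $f$ is at least $1-\delta$ on $[0,1]$. Thus

$$
|f(s_j)|\ge1-\delta-\frac{4\delta}{1-\delta^2}\ge1-6\delta.
$$

Let $\tilde f(\zeta)=\sum_{t<T}f_t\zeta^t$. For finite $T\ge\delta^{-5n}$,

$$
|f(s_j)-\tilde f(s_j)|\le\frac{s_j^T}{1-s_j}\le\delta^{-2n}e^{-T\delta^{2n}}\le\frac{\delta^{-4n}}T\le\delta.
$$

So $(-1)^{j-1}\tilde f(s_j)\ge1-7\delta$, and the same holds for $T=\infty$. Since $\sum_{j<n}(s_{j+1}^t-s_j^t)\le1$ for $t\ge1$,

$$
\sum_{t<T}|f_t|\ge|\tilde f(0)|+\sum_{j=1}^{n-1}|\tilde f(s_{j+1})-\tilde f(s_j)|\ge(2n-1)(1-7\delta).\qquad∎
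$$

### A.10 Proof of Corollary 11

Let $k=\min\{n,\lfloor(\ln T)/14\rfloor\}$, with $k=n$ if $T=\infty$. If $k=0$, then $H_T\le15$, and Theorem 8 with $m_1=n$ gives $\gamma_{\rm ell}\ge\sqrt n\ge\kappa/4$.

Otherwise take $g=\lfloor n/k\rfloor\ge n/(2k)$ independent copies of (11), each with $k$ states, its own input, and $\delta=1/14$. Then $T\ge e^{14k}\ge\delta^{-5k}$. Give any remaining states the dynamics $x^+=0$ and the constraint $|x|\le1$.

The projection of a safe ellipsoid $\mathcal E(X)$ onto one copy is safe for that copy, as one sees by choosing a preimage of each point. Let $p^{(i)}$ be the vector of Theorem 10 for copy $i$, padded with zeros. Then $(p^{(i)})^\top Xp^{(i)}\le1$. Averaging over signs shows that some $p=\sum_i\pm p^{(i)}$ satisfies $p^\top Xp\le g$. On the other hand, $\mathcal F_T$ is a product of symmetric sets, so $\max_{x\in\mathcal F_T}p^\top x\ge gk/2$. Therefore

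$$
\gamma_{\rm ell}\ge\frac{k\sqrt g}2\ge\sqrt{\frac{nk}8}.
$$

If $k=n$, this is at least $2n/6$. If $k<n$, then $H_T\le1+14(k+1)\le29k$, and it is at least $\sqrt{nH_T}/16$. ∎

## Appendix B. Proof of Theorem 12

### B.1 The System

Set

$$
k=\min\big\{\lfloor n/2\rfloor,\ \lfloor\tfrac12\log_2T\rfloor\big\},\qquad g=\lfloor n/(2k)\rfloor,\qquad d=kg,
$$

where $k=\lfloor n/2\rfloor$ if $T=\infty$. Put $L=12d^3$, $\tau_0=8d^5L$ and $\tau_\ell=2^\ell\tau_0$. Since $d\le n/2$ and $T\ge n^{16}$,

$$
2\tau_k=192\cdot2^kd^8\le2^kn^8\le T.
$$

Split $\{1,\dots,d\}$ into $k$ groups of size $g$. For $j$ in group $\ell\in\{1,\dots,k\}$, define

$$
\theta_j=2dj^2+j,\qquad\omega_j=e^{2\pi\mathrm i\theta_j/L},\qquad\sigma_j=1/\tau_\ell,\qquad r_j=(1-\sigma_j)\omega_j.
$$

The state is $x\in\mathbb C^d\cong\mathbb R^{2d}$, the input is real, and

$$
x_j^+=\frac{x_j-\sigma_ju}{r_j},\qquad|u|\le1,\qquad|\operatorname{Re}x_j|\le1,\quad|\operatorname{Im}x_j|\le1.
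$$

The other $n-2d$ states have dynamics $x^+=0$ and lie in $[-1,1]$. We restrict (4) to the invariant subspace where they vanish, and ignore them from now on.

For any input with $|u_t|\le1$ that vanishes for $t\ge T$, the sequence $x_{j,t}=\sigma_j\sum_{s\ge0}r_j^su_{t+s}$ is an admissible trajectory whose initial state lies in $\mathcal F_T$.

### B.2 The MPC Domain Contains a Product of Balls

Write $x^{(\ell)}$ for the coordinates in group $\ell$, and let $\mathcal B=\{x\mid\|x^{(\ell)}\|_2\le1\text{ for all }\ell\}$. We claim that

$$
\mathcal B/64\subseteq\mathcal F_T. \tag{16}
$$

We use the classical fourth-moment argument for frequencies with distinct pairwise sums (Rudin, 1960). All sums $\theta_i+\theta_j$ lie in $(0,L/2]$. Such a sum determines $i+j\in[2,2d]$ by its residue modulo $2d$. It then determines $i^2+j^2$, and hence $\{i,j\}$. Let $\psi(s)=\sum_j\alpha_j\omega_j^s$, with $s$ uniform on $\{0,\dots,L-1\}$. It follows that

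$$
\mathbb E(\operatorname{Re}\psi)^2=\tfrac12\|\alpha\|_2^2,\qquad\mathbb E|\psi|^4\le2\|\alpha\|_2^4.
$$

Hölder's inequality gives

$$
\mathbb E|\operatorname{Re}\psi|\ge\frac{(\mathbb E(\operatorname{Re}\psi)^2)^{3/2}}{(\mathbb E|\psi|^4)^{1/2}}\ge\tfrac14\|\alpha\|_2. \tag{17}
$$

For $p\in\mathbb C^d$,

$$
\max_{x\in\mathcal F_T}\operatorname{Re}\sum_jp_jx_j\ge\sum_{t<T}\Big|\operatorname{Re}\sum_jp_j\sigma_jr_j^t\Big|. \tag{18}
$$

Divide the window $[\tau_\ell,2\tau_\ell)$ into $\tau_\ell/L$ blocks of length $L$. On a block starting at $t_0$, put $\alpha_j=p_j\sigma_jr_j^{t_0}$ for all $j$. For $0\le s<L$,

$$
\Big|\sum_j\alpha_jr_j^s-\psi(s)\Big|\le\frac L{\tau_0}\sqrt d\,\|\alpha\|_2\le\tfrac18\|\alpha\|_2.
$$

By (17), the block contributes at least $L\|\alpha\|_2/8$ to (18). Since $\tau_\ell\ge192$, we have $(1-1/\tau_\ell)^{2\tau_\ell}\ge1/8$, and hence $\|\alpha\|_2\ge\|p^{(\ell)}\|_2/(8\tau_\ell)$. The window therefore contributes at least $\|p^{(\ell)}\|_2/64$.

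The $k$ windows are disjoint and lie in $[0,T)$. So (18) is at least $\frac1{64}\sum_\ell\|p^{(\ell)}\|_2$, which is the support function of $\mathcal B/64$. This proves (16).

### B.3 A Bounded Stabilizing Gain Acts on Every Mode

Write a real linear gain as $Kx=2\operatorname{Re}\sum_j\phi_jx_j$. Suppose that $|\phi_j|\le d^2$ for all $j$ and that $A+BK$ has spectral radius at most one. We claim that

$$
\operatorname{Re}\phi_j\ge\tfrac12\qquad(j=1,\dots,d). \tag{19}
$$

Extend $\omega,\sigma,r,\phi$ to the indices $d+1,\dots,2d$ by complex conjugation. The complexification of $A+BK$ acts on $\mathbb C^{2d}$ by

$$
x_i\mapsto\frac{x_i-\sigma_iu}{r_i},\qquad u=\sum_{l=1}^{2d}\phi_lx_l.
$$

The $2d$ numbers $\omega_i$ are distinct $L$th roots of unity, so their mutual distances are at least $4/L$.

Fix $j$. For $y$ in the disc $|y-\phi_j|\le1/2$, define $\lambda(y)=(1-\sigma_jy)/r_j$. Then $|y|\le2d^2$ and

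$$
|\lambda(y)-\bar\omega_j|=\frac{\sigma_j|1-y|}{1-\sigma_j}\le\frac{6d^2}{\tau_0}.
$$

For $i\ne j$ it follows that $|1-r_i\lambda(y)|\ge4/L-7d^2/\tau_0\ge2/L$. Hence

$$
\Big|\sum_{i\ne j}\frac{\phi_i\sigma_iy}{1-r_i\lambda(y)}\Big|\le2d\cdot\frac{d^2\cdot2d^2}{\tau_0}\cdot\frac L2=\frac14.
$$

By Brouwer's fixed point theorem, some $y$ in the disc satisfies

$$
y=\phi_j+\sum_{i\ne j}\frac{\phi_i\sigma_iy}{1-r_i\lambda(y)}.
$$

The vector with $x_j=1$ and $x_i=\sigma_iy/(1-r_i\lambda(y))$ for $i\ne j$ then has $u=y$. It is an eigenvector with eigenvalue $\lambda(y)$. Thus $|\lambda(y)|\le1$, and

$$
\sigma_j\operatorname{Re}y=1-\operatorname{Re}(r_j\lambda(y))\ge1-|r_j|=\sigma_j.
$$

So $\operatorname{Re}y\ge1$, which gives (19).

### B.4 Averaging a Nonlinear Controller

Suppose that an admissible $\pi$ satisfies (4) with $128\gamma<k\sqrt g$. Put $\epsilon=1/(128\gamma)$. By (16), $\pi$ is defined on $2\epsilon\mathcal B$, where $|\pi|\le1$. It is Lipschitz by (4), since $B\ne0$.

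Let $v=g^{-1/2}\mathbf 1\in\mathcal B$ and $h=\epsilon/\sqrt{2d}$. Take independent random variables $s$ uniform on $[-\epsilon,\epsilon]$ and $\xi$ uniform on $[-h,h]^{2d}$. The point $sv+\xi$ lies in $2\epsilon\mathcal B$ and has a density. By Rademacher's theorem we may define

$$
K=\mathbb E\,\nabla\pi(sv+\xi)^\top.
$$

Almost everywhere, $A+B\nabla\pi^\top$ has induced norm at most one for the norm in (4). By convexity the same holds for $A+BK$, so its spectral radius is at most one.

Integrating along segments in the direction $v$ and in the $2d$ real coordinate directions $e_i$, and using $|\pi|\le1$, we obtain

$$
|Kv|\le1/\epsilon,\qquad|Ke_i|\le1/h.
$$

Since $1/\epsilon<k\sqrt g\le d$, the second bound gives $|\phi_j|\le1/(\sqrt2\,h)=\sqrt d/\epsilon\le d^2$. Thus (19) applies, and

$$
Kv=\frac2{\sqrt g}\sum_{j=1}^d\operatorname{Re}\phi_j\ge\frac d{\sqrt g}=k\sqrt g>\frac1\epsilon.
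$$

This contradicts the first bound. As $g\ge n/(4k)$, we conclude that

$$
\gamma_{\rm inc}\ge\frac{k\sqrt g}{128}\ge\frac{\sqrt{nk}}{256}.
$$

If $k=\lfloor n/2\rfloor$, then $k\ge n/3$ and $\sqrt{nk}\ge2n/\sqrt{12}$. Otherwise $H_T\le1+(2k+2)\ln2\le4k$ and $\sqrt{nk}\ge\sqrt{nH_T}/2$. In both cases $\gamma_{\rm inc}\ge\kappa(n,T)/900$. ∎
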